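# Efficient Multiclass Bandit Learning Needs Random Exploration, under Standard Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online multiclass prediction with bandit feedback on worst-case, noise-free sequences. Online binary weak learners can be turned into a strong bandit learner with the help of random exploration, and with unlimited computation the randomness is unnecessary. We show that, under standard assumptions, polynomial-time learners cannot do without it.

Assume that learning with errors is hard, and consider $K$ classes, each linearly separable from the rest with inverse-polynomial margin. Then every efficient deterministic learner can be made to err in every round of any polynomial horizon. For instances of $K^\varepsilon$ bits, the best error rate with $r$ random bits lies between $\min\{1,K^{1-\varepsilon}/2^r\}$ and $4K^{1+\varepsilon}/2^r$, apart from a term that vanishes with the horizon.

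Assuming only one-way functions, deterministic learners fail in the same way on a nonlinear problem with three classes. Under this assumption we also classify all fixed finite feedback schemes that tell the learner whether it erred: efficient learners with polynomial mistake bounds can always be derandomized if and only if some action reveals the label. Throughout, learners may use polynomial advice, and the hardness assumptions are against circuits.

## 1. Introduction

In the multiclass bandit problem (Auer & Long, 1999; Kakade et al., 2008), a learner sees an instance, predicts one of $K$ labels, and is told only whether it was right. Chen et al. (2014) asked for a general method of building such learners, and gave one that combines online binary weak learners. Zhang et al. (2019) extended boosting to multiclass weak learners. Beygelzimer et al. (2019) obtained a polynomial mistake bound from $K$ binary Perceptrons when each class is linearly separable from the rest.

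All these algorithms explore at random, and there are good reasons to hope that this could be avoided. The Conservative OVA algorithm of Chen et al. (2009) does not explore at random, yet it has the lowest error on three of the five data sets of Chen et al. (2014). A mistake bound was claimed for it, although Beygelzimer et al. (2019) found the proof incorrect. If running time is ignored, a deterministic bandit learner needs only $O(K\log K)$ times the full-information mistake bound (Auer & Long, 1999). Moreover, ordinary polynomial-time decision algorithms can be derandomized with advice (Adleman, 1978) or under hardness assumptions (Impagliazzo & Wigderson, 1997). Is there, then, an efficient deterministic way to convert binary learners into a bandit learner?

We show that the answer is no under standard cryptographic assumptions, for noise-free sequences chosen in the worst case. Theorem 1 treats linear weak learners and assumes the hardness of learning with errors (LWE). On data where each class is separable from the rest with margin $K^{-3}$, every efficient learner with at most $(1-\varepsilon)\log_2K$ random bits errs in *every* round of some sequence of any polynomial length. Thus no efficient deterministic variant of Conservative OVA has a polynomial mistake bound. For instances of $K^\varepsilon$ bits, we also determine the tradeoff between random bits and long-run error rate, up to a factor $O(K^{2\varepsilon})$.

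Theorem 2 identifies the property of the feedback that is responsible, assuming only one-way functions. It covers every fixed finite feedback scheme that includes the bandit bit. Polynomial mistake bounds can always be derandomized exactly when *some* action reveals the label. Sublinear mistake bounds can always be derandomized exactly when *every* predicted label does. In particular, deterministic bandit learning already fails with three classes, all of whose binary problems are efficiently learnable. Both theorems allow learners polynomial advice.

Theorem 1 uses the connection between lattice decryption and quadratic threshold functions found by Klivans & Sherstov (2009); see also Tiegel (2024). We make each decryption interval a separate class, so that the problem is easy for anyone who can sample labels. With three classes, a label carries fewer than two bits, and the adversary decides where labels are observed. We therefore build a code of exponential length that can be decoded from any polynomially large set of positions on which a symbol is missing. Encoding a secret key in the labels is an old idea (Decatur et al., 1999; Servedio, 2000), and Blanc et al. (2025) use erasure list decoding to separate noise models. Our decoder must handle an exponentially small, adversarial fraction of the positions.

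Our results differ from the known lower bounds for this problem. Those of Daniely & Helbertal (2013) and Filmus et al. (2024) are information-theoretic, and in that setting randomization saves at most a factor $O(K\log K)$. The hardness results of Beygelzimer et al. (2019) concern finding a consistent linear classifier, or algorithms that ignore their mistakes. Our lower bounds restrict only running time and randomness. We know of no earlier superpolynomial separation between efficient deterministic and randomized learners for the multiclass bandit problem.

## 2. Learning in different settings

A learning problem specifies which sequences $(x_1,y_1),\dots,(x_T,y_T)$, with $y_t\in[K]$, are *admissible*. In the bandit setting, the learner receives $x_t$, predicts $\hat y_t$, and observes $\mathbf 1[\hat y_t=y_t]$. The sequence is fixed before the learner draws its random bits. We consider two kinds of problems.

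In the *linear problem* $\mathrm{Lin}_\varepsilon(K)$, instances are rational vectors with $\|x\|_2\le1$, written with $\lfloor K^\varepsilon\rfloor$ bits. A sequence is admissible if there are vectors $w_1,\dots,w_K$ of norm at most 1 such that, for all $t$,

$$\langle w_{y_t},x_t\rangle\ge K^{-3},\qquad \langle w_k,x_t\rangle\le-K^{-3}\quad\text{for }k\ne y_t. \tag{1}$$

Up to normalization, this is the strong separability of Beygelzimer et al. (2019). The size parameter is $K$.

In a *family*, $K$ is a constant and the size parameter is $n$. For each $n$ we have a set of functions $h:\{0,1\}^n\to[K]$, and a sequence is admissible if one of them labels it.

A learner is *efficient* if, for each horizon $T$, its $T$ rounds are computed by a circuit of size polynomial in $T$ and the size parameter. Equivalently, it runs in polynomial time with polynomial advice. It has a *polynomial mistake bound* if its expected number of mistakes on admissible sequences is bounded by a polynomial in the size parameter alone. For a family, it is *sublinear* if this number is at most $\mathrm{poly}(n)\,T^{1-c}$ for some constant $c>0$. All cryptographic assumptions refer to polynomial-size circuits.

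We write $[K]=\{1,\dots,K\}$, and logarithms are to base 2.

## 3. Online weak learners

Following Chen et al. (2014), we decompose an example $(x,y)$ into $K$ binary examples. The pair $(x,k)$ has label $+1$ if $k=y$ and $-1$ otherwise.

**Assumption 1.** *There is an efficient deterministic online learner* WL *that makes at most $W$ mistakes on any sequence of binary examples taken from an admissible sequence, where $W\ge1$ is an integer polynomial in the size parameter.*

For deterministic learners, this agrees up to polynomial factors with the assumption of Chen et al. (2014), which asks for a positive advantage once the total example weight exceeds a threshold. Indeed, if weights are at most 1, then WL has advantage at least $1/2$ once the total weight reaches $4W$. Conversely, a weak learner that is given only the examples it misclassifies, with unit weights, has no positive advantage. The number of such examples must therefore stay below the threshold.

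Algorithm 1 is the algorithm of Beygelzimer et al. (2019), with WL in place of the Perceptrons.

> **Algorithm 1** Bandit learning with binary learner WL
>
> **Input:** guesses $g_1,\dots,g_T\in[K]$.
>
> For $t=1,\dots,T$:
> 1. Evaluate WL on $(x_t,k)$ for every $k$, without updating it.
> 2. If it outputs $+1$ for some $k$, predict the smallest such $k$. If this is wrong, update WL with $((x_t,k),-1)$.
> 3. Otherwise predict $g_t$. If this is right, update WL with $((x_t,g_t),+1)$.

The first statement below is their analysis. The second reduces the number of random bits by the sampling idea of Newman (1991).

**Lemma 1.** *Suppose Assumption 1 holds. With independent uniform guesses, Algorithm 1 makes at most $KW$ mistakes in expectation. If instances have $\ell$ bits, then for every $T$ and integer $r\ge0$ there is an efficient learner that uses at most $r$ random bits and whose expected number of mistakes is at most*

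$$5KW+2K(\ell+\log K)\,T/2^r .$$

*Proof.* WL is updated only on examples that it misclassifies, so there are at most $W$ updates. A mistake in step 2 causes an update. A round that reaches step 3 causes an update with conditional probability $1/K$. This proves the first statement.

Fix an admissible sequence, and let $X$ count the rounds that reach step 3. In such a round WL misclassifies $(x_t,y_t)$, so none can occur after $W$ updates. Hence $X$ is stochastically dominated by a sum of $W$ independent geometric variables of mean $K$. Each such variable $G$ satisfies

$$\mathbb E\,e^{G/(2K)}=\frac{1/K}{e^{-1/(2K)}-1+1/K}\le2 .$$

Let $L=(\ell+\log K)T$ and $N=2^{\min\{r,\lceil\log L\rceil\}}$. Draw $N$ independent tables of guesses, with counts $X_1,\dots,X_N$. By Markov's inequality,

$$\Pr\Big[\sum_iX_i\ge2K(NW+L)\Big]\le2^{NW}e^{-NW-L}<2^{-L}.$$

There are at most $2^L$ labeled sequences, so some choice of tables avoids this event for all admissible sequences. The learner takes these tables as advice and picks one uniformly. Its expected number of mistakes is at most $W+2KW+2KL/N$. Since $L/N\le1+L/2^r$, the lemma follows. □

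## 4. The randomness needed with linear weak learners

By (1), one Perceptron per class satisfies Assumption 1 for $\mathrm{Lin}_\varepsilon(K)$ with $W=K^7$. We now show that the second term in Lemma 1 is nearly unavoidable for this problem. We use LWE with a polynomial modulus (Regev, 2009; Peikert et al., 2017), in the short-secret form of Applebaum et al. (2009).

**Assumption 2 (LWE).** *For every polynomially bounded $q=q(n)\ge8n$ that is a power of two, there is a distribution $\chi$ on $\{-n,\dots,n\}$ with the following property. For $s\sim\chi^n$, any polynomial number of samples $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^n$ and $e\sim\chi$, is computationally indistinguishable from uniform.*

The usual choice of $\chi$ is a discrete Gaussian of width $\Theta(\sqrt n)$, with its negligible tails removed.

Fix $\varepsilon\in(0,1)$, let $K$ be large, and set $n=\lfloor K^{\varepsilon/3}\rfloor$. Let $p$ be the largest power of two with $2(n^2+1)p<K$. Then

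$$p/2\ \ge\ \frac{K}{8(n^2+1)}\ \ge\ K^{1-\varepsilon}. \tag{2}$$

Let $\Delta$ be the power of two in $[4n,8n)$, and put $q=p\Delta$ and $J=(n^2+1)p$. We identify the labels with the $K$ consecutive integers starting at $-J$.

Fix $s\in\{-n,\dots,n\}^n$. For $(a,b)\in\{0,\dots,q-1\}^{n+1}$, define

$$u=\frac{b-\langle a,s\rangle}{\Delta},\qquad v=(1,a/q,b/q),\qquad x(a,b)=\frac{v\otimes v}{n+2}.$$

Here $u$ is computed over the reals, so $|u|\le J$. Call $(a,b)$ *valid* if $u$ is within $1/4$ of an integer, and let that integer be the label of $x(a,b)$. Note that $x(a,b)$ can be computed without knowing $s$.

**Claim 1.** *For large $K$ and fixed $s$, every sequence of valid pairs gives an admissible sequence for $\mathrm{Lin}_\varepsilon(K)$.*

*Proof.* We have $\|x\|_2=\|v\|_2^2/(n+2)\le1$, and $x$ can be written with $O(n^2\log K)\le n^3$ bits. For a label $j$, let $\theta_j=(-j,-ps,p)$. Then $\langle\theta_j,v\rangle=u-j$ and $\|\theta_j\|_2^2\le5K^2/4$. With $e_0$ the first coordinate vector, set

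$$w_j=(n+2)\big(\tfrac14e_0\otimes e_0-\theta_j\otimes\theta_j\big).$$

Then $\langle w_j,x\rangle=\frac14-(u-j)^2$. This is at least $3/16$ if the label is $j$, and at most $-5/16$ otherwise. Also $\|w_j\|_2\le2(n+2)K^2$. Dividing by this bound gives (1) for large $K$. □

**Lemma 2.** *Suppose Assumption 2 holds, and let $T$ be polynomially bounded in $K$. For all large $K$, given at most $p/2$ deterministic learners with a common polynomial size bound, there is an admissible sequence of length $T$ on which all of them err in every round.*

*Proof.* We describe a test that takes $nT$ samples from $\mathbb Z_q^{n+1}$ and simulates the learners together. In each round it makes up to $n$ attempts.

An attempt takes a fresh sample $(a,b_0)$, draws a uniform $\beta\in\mathbb Z_p$, and sets $b=b_0+\beta\Delta\bmod q$. It then computes every learner's prediction on $x(a,b)$. The attempt succeeds if no prediction is congruent to $\beta$ modulo $p$. In that case all learners are told that they were wrong, and the round ends. Otherwise their states are restored. The test accepts if it completes $T$ rounds.

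If the samples are uniform, then $(a,b)$ is independent of $\beta$. The predictions cover at most half of the residues, so each attempt succeeds with conditional probability at least $1/2$. The test therefore accepts with probability at least $1-T2^{-n}$.

Both $q$ and the size of the test are polynomial in $n$. Hence, for all large $K$, the test accepts LWE samples with positive probability. Otherwise, choosing one exceptional $K$ for each of infinitely many $n$ would contradict Assumption 2.

Fix an accepting run on LWE samples. In each attempt, $u=e/\Delta+\beta+pz$ for some integer $z$, and $|e/\Delta|\le1/4$. So the pair is valid and its label is congruent to $\beta$ modulo $p$. Every reported mistake was therefore a real mistake. By Claim 1, the successful attempts form the required sequence. □

A learner with $r$ random bits is a uniform mixture of $2^r$ deterministic learners. We apply Lemma 2 to $\min\{2^r,p/2\}$ of them and use (2). Together with Lemma 1, for $W=K^7$ and $\ell+\log K\le2K^\varepsilon$, this gives our first main result.

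**Theorem 1.** *Fix $\varepsilon\in(0,1)$, a polynomially bounded horizon $T=T(K)$, and a number $r=r(K)$ of random bits.*

*(a) There is an efficient learner for $\mathrm{Lin}_\varepsilon(K)$ with $r$ random bits whose expected number of mistakes, for all large $K$, is at most $5K^8+4K^{1+\varepsilon}T/2^r$.*

*(b) Suppose Assumption 2 holds. For every efficient learner with $r$ random bits and all large $K$, some admissible sequence forces at least $T\cdot\min\{1,K^{1-\varepsilon}/2^r\}$ mistakes in expectation.*

In particular, keeping the number of mistakes below a fixed polynomial in $K$ requires $\log T-O(\log K)$ random bits, while $\log T+O(\log K)$ bits suffice for $O(K^8)$ mistakes. An inefficient learner needs none. The case $r=0$ includes learners that explore on a fixed schedule, or by applying a fixed hash function to the instance.

## 5. Three classes and general feedback

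We now fix $K$ and ask which kinds of feedback permit derandomization. A *feedback scheme* consists of a finite action set $\mathcal A\supseteq[K]$ and a function $\Phi$ on $\mathcal A\times[K]$, both independent of $n$. A learner that plays $a$ when the label is $y$ observes $\Phi(a,y)$, and makes a mistake if $a\ne y$. We require that $a$ and $\Phi(a,y)$ determine whether $a=y$. Actions outside $[K]$ model queries that always cost one mistake.

Call $a$ *revealing* if $\Phi(a,\cdot)$ is injective. With full information every action is revealing. With bandit feedback and $K\ge3$, none is.

### 5.1. Derandomization from revealing actions

We combine conservative updating (Littlestone, 1988) with the advice argument of Adleman (1978).

**Lemma 3.** *Suppose some action $a^*$ is revealing. If a family has an efficient randomized learner with a polynomial mistake bound $M$, a positive integer, then it has an efficient deterministic learner that makes fewer than $18M^2$ mistakes.*

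*Proof.* Let $R$ be the randomized learner for horizon $T_0=18M^2$, and let $\delta=1/(8M)$. We keep a record with two kinds of entries. A *full* entry is an instance and its label. A *partial* entry is an instance, a wrong prediction $k$, and the feedback that $k$ received.

To simulate $R$ on the record, we present its instances in order. At a full entry we can answer any action. At a partial entry we answer if $R$ plays $k$, and abort otherwise. Until it aborts, the simulation agrees with a true run of $R$.

For a new instance $x$ and $k\in[K]$, let $\pi(k)$ be the probability that the simulation passes through the record without aborting and then plays an action other than $k$ on $x$. There are only $2^{\mathrm{poly}(n)}$ choices of $x$, $k$ and a record of fewer than $T_0$ entries. By Hoeffding's inequality and a union bound, some polynomial-size set of coin strings gives estimates $\tilde\pi(k)$ within $\delta/4$ for all these choices. We take this set as advice.

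If $\tilde\pi(k)<3\delta/4$ for some $k$, we play the smallest such $k$, and add a partial entry if it is wrong. Otherwise we play $a^*$ and add a full entry. Every mistake adds an entry.

Suppose the record reaches $T_0$ entries. With their true labels, its instances form a fixed admissible sequence, on which $R$ makes at most $M$ expected mistakes. At a full entry with label $y$ we have $\pi(y)\ge\delta/2$, so $R$ errs there with probability at least $1/(16M)$. Thus there are at most $16M^2$ full entries.

Each partial entry causes an abort with probability less than $\delta$. If there were $2M$ partial entries, the simulation would pass the first $2M$ of them with probability more than $3/4$, erring at each. That would give more than $M$ expected mistakes. So the record has fewer than $16M^2+2M\le T_0$ entries, a contradiction. □

The next statement is the standard argument for full information.

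**Lemma 4.** *Suppose every action in $[K]$ is revealing. Then a family with an efficient sublinear randomized learner has an efficient deterministic learner with a polynomial mistake bound.*

*Proof.* Choose a polynomial horizon $T_0$ at which the randomized learner $R$ makes at most $T_0/4$ expected mistakes. We record our own mistakes, with their labels. Using advice as above, we estimate to within $1/10$ the probability that $R$, run on the record, plays each label on the new instance. We play a label with the largest estimate.

If this is wrong, then $R$ plays the true label with probability at most $3/5$. So $R$ errs with probability at least $2/5$ at every entry, and the record cannot reach length $T_0$. □

### 5.2. A code that can be decoded from a missing symbol

For the converse we need labels that disclose a secret key, wherever the adversary chooses to place them.

**Lemma 5.** *Fix $K\ge2$. For all large $n$ there are functions $c_s:\{0,1\}^n\to[K]$, indexed by $s\in\{0,1\}^n$, a number $m=\mathrm{poly}(n)$, and a decoder with the following property. Given any set $X\subseteq\{0,1\}^n$ of size $m$, the decoder outputs a list containing every $s$ for which $c_s(X)\ne[K]$. The decoder and the map $(s,x)\mapsto c_s(x)$ have polynomial-size circuits.*

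We use three known facts.

- **Gaussian quadrature** (Szegő, 1975, Section 3.4). There are nodes $\xi_1<\dots<\xi_{2K}$ and positive weights $\lambda_j$ such that $\mathbb E\,\psi(G)=\sum_j\lambda_j\psi(\xi_j)$ for a standard Gaussian $G$ and every polynomial $\psi$ of degree at most $4K-1$.
- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $Q$ of degree at most $d$ in independent uniform signs satisfies $\|Q\|_t\le(t-1)^{d/2}\|Q\|_2$ for $t\ge2$.
- **Polynomial reconstruction** (Guruswami & Sudan, 1999). Given a finite field $\mathbb F$ and a set $S\subseteq\mathbb F^2$, one can list, in time polynomial in $n$ and $|\mathbb F|$, all polynomials of degree less than $n$ whose graphs contain more than $\sqrt{n|S|}$ points of $S$.

Partition $\mathbb R$ into intervals $I_1,\dots,I_K$, using a rational cut point between $\xi_{2k}$ and $\xi_{2k+1}$ for each $k<K$. Choose $[\alpha_k,\beta_k]\subseteq I_k$ with $\alpha_k<\xi_{2k-1}<\xi_{2k}<\beta_k$, and let

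$$\psi_k(z)=\kappa\,(z-\alpha_k)(z-\beta_k)\prod_{j\notin\{2k-1,2k\}}(z-\xi_j)^2 ,\qquad \kappa>0.$$

This polynomial has degree $d=4K-2$ and is nonnegative outside $I_k$. It is negative at two nodes and zero at the others. Hence $\mathbb E\,\psi_k(G)\le-2$ for every $k$ if the constant $\kappa$ is large enough.

Let $Z_B$ be the sum of $B$ independent uniform signs, divided by $\sqrt B$. Its moments converge to those of $G$. So there is an integer constant $C$ such that, for all large $B$ and all $k$,

$$\mathbb E\,\psi_k(Z_B)\le-1,\qquad\mathbb E\,\psi_k(Z_B)^2\le C^2. \tag{3}$$

Set $\nu=6n^{d/2}$ and $\Lambda=4C^2\nu^2$. Choose a prime $B$ with $2nd\Lambda^3<B\le4nd\Lambda^3$, and let $V=\mathbb F_B^2$. Let $\mathcal U$ consist of the nonempty subsets of $V$ of size at most $d$. Put $D=|\mathcal U|$ and $m=3D^2$. All these numbers are polynomial in $n$.

For a map $\sigma:\{0,1\}^n\to\{\pm1\}^V$ and a set $X$ of $m$ points, define

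$$\mu_U=\frac1m\sum_{x\in X}\prod_{v\in U}\sigma_v(x),\qquad U\in\mathcal U .$$

The following bound holds for all $X$ at once, and it does not grow with $B$.

**Claim 2.** *There is a map $\sigma$, computed by a polynomial-size circuit, such that $\|\mu\|_2\le\nu$ for every set $X$ of $m$ points.*

*Proof.* Embed $\{0,1\}^n$ in the field with $2^{|V|}$ elements. Let $\sigma$ be a random polynomial of degree less than $3D$ over this field, with its values read as sign vectors. These values are uniform and $3D$-wise independent.

For a unit vector $w\in\mathbb R^{\mathcal U}$, let $Q_w(x)=\sum_Uw_U\prod_{v\in U}\sigma_v(x)$. Then $\mathbb E\,Q_w(x)^2=1$ and $|Q_w(x)|\le\sqrt D$. Call $x$ *exceptional* for $w$ if $|Q_w(x)|>2n^{d/2}$. By hypercontractivity with $t=n+1$ and Markov's inequality, this has probability at most $2^{-n-1}$. So $w$ has at least $3D$ exceptional points with probability at most $(2^n\cdot2^{-n-1})^{3D}=8^{-D}$.

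The unit sphere has a $\frac12$-net of size at most $5^D$. We can therefore fix $\sigma$ so that every net vector has fewer than $3D$ exceptional points. For every $X$ and every net vector $w$,

$$\langle w,\mu\rangle\le2n^{d/2}+3D\sqrt D/m\le3n^{d/2}.$$

Since $\|\mu\|_2$ is at most twice the maximum over the net, the claim follows. □

*Proof of Lemma 5.* Let $\Gamma_s\subseteq V$ be the graph of the polynomial over $\mathbb F_B$ whose $n$ coefficients are the bits of $s$. It has $B$ points. With $\sigma$ from Claim 2, let $c_s(x)$ be the index of the interval $I_k$ that contains

$$z_s(x)=\frac1{\sqrt B}\sum_{v\in\Gamma_s}\sigma_v(x).$$

Given $X$, the decoder computes

$$\omega(v)=\sum_{U\ni v}\mu_U^2,\qquad S=\Big\{v\in V:\omega(v)\ge\frac1{4C^2B}\Big\}.$$

It runs polynomial reconstruction on $S$ and keeps the polynomials with coefficients in $\{0,1\}$. Since $\sum_v\omega(v)\le d\nu^2$, we have $|S|\le d\Lambda B$.

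Suppose $c_s$ omits the symbol $k$ on $X$. Expand $\psi_k(z_s)$ as a multilinear polynomial in the signs indexed by $\Gamma_s$, with coefficients $\hat\psi(U)$. By (3), $\hat\psi(\emptyset)\le-1$ and $\sum_U\hat\psi(U)^2\le C^2$. Since $\psi_k(z_s(x))\ge0$ on $X$, averaging over $X$ gives

$$\sum_{U\in\mathcal U,\ U\subseteq\Gamma_s}\hat\psi(U)\,\mu_U\ge1. \tag{4}$$

The sets $U\subseteq\Gamma_s$ that are not contained in $S$ satisfy

$$\sum\mu_U^2\le\sum_{v\in\Gamma_s\setminus S}\omega(v)\le\frac1{4C^2}.$$

By the Cauchy–Schwarz inequality, they contribute at most $1/2$ to (4).

Let $\rho=|\Gamma_s\cap S|/B$. By symmetry, $\hat\psi(U)$ depends only on $|U|$. For each $j\ge1$, at most a $\rho$ fraction of the $j$-element subsets of $\Gamma_s$ lie in $S$. The remaining sets therefore satisfy $\sum\hat\psi(U)^2\le\rho C^2$, and contribute at most $C\nu\sqrt\rho$ to (4).

It follows that $C\nu\sqrt\rho\ge1/2$, that is, $\rho\ge1/\Lambda$. By the choice of $B$,

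$$|\Gamma_s\cap S|\ge B/\Lambda>\sqrt{nd\Lambda B}\ge\sqrt{n|S|}.$$

So $s$ is on the list. □

**Lemma 6.** *Let $h_s:\{0,1\}^n\to[K]$ be such that $(s,x)\mapsto h_s(x)$ has polynomial-size circuits. Fix a class $k$, and suppose that $h_s(x)=k$ implies $c_s(x)\ne k$. Then class $k$ versus the rest has an efficient deterministic online learner with no false positives and polynomially many false negatives. The learner changes its state only after mistakes.*

*Proof.* At first the learner predicts $+1$ only on positive examples that it has already stored. After $m$ mistakes it has $m$ distinct points on which $c_s$ omits $k$. By Lemma 5, it can compute a polynomial-size list containing the true key $s$.

From then on it predicts $+1$ exactly when every key on the list assigns the instance to class $k$. After a false negative it deletes the keys that disagreed. The true key is never deleted, and each mistake shortens the list. □

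### 5.3. Hiding the labels from deterministic learners

If one-way functions exist, so do pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). We take efficiently computable functions $f_s:\{0,1\}^n\to\mathcal A$ such that, for uniform $s\in\{0,1\}^n$, polynomial-size oracle circuits cannot distinguish $f_s$ from a uniformly random function.

**Lemma 7.** *For each action $a$, let $Y_a\subseteq[K]\setminus\{a\}$ be a nonempty set on which $\Phi(a,\cdot)$ is constant. Suppose $h_s(x)\in Y_{f_s(x)}$ for all $s$ and $x$. Then for every efficient deterministic learner, every polynomially bounded $T$, and all large $n$, some sequence of length $T$ labeled by some $h_s$ makes the learner err in every round.*

*Proof.* Consider the following test with oracle $f$. In each round it draws up to $n$ uniform instances, looking for an $x$ on which the learner's action $a$ equals $f(x)$. After an unsuccessful attempt it restores the learner's state. After a successful one it supplies the common value of $\Phi(a,\cdot)$ on $Y_a$ and ends the round. It accepts if it completes $T$ rounds.

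Suppose $f$ is random. An attempt on a new instance succeeds with conditional probability $1/|\mathcal A|$. The test therefore fails with probability at most

$$(nT)^22^{-n}+T(1-1/|\mathcal A|)^n,$$

which tends to zero. Hence, for all large $n$, the test has an accepting run with $f=f_s$ for some $s$. In each round of that run, the label $h_s(x)$ lies in $Y_a$. So the feedback was correct and the action was a mistake. □

Suppose first that no action is revealing. For each $a$, let $Y_a$ consist of two labels that give the same feedback under $a$. Since the feedback tells whether $a$ was right, $a\notin Y_a$. Define

$$h_s(x)=\min\big(Y_{f_s(x)}\setminus\{c_s(x)\}\big). \tag{5}$$

Lemma 6 applies to every class, so this family satisfies Assumption 1. By Lemma 1 it has an efficient randomized learner with a polynomial mistake bound. By Lemma 7 it defeats every efficient deterministic learner.

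Suppose next that some label $k$ is not a revealing action. Let $Y_k$ consist of two labels that give the same feedback under $k$, and let $Y_a=\{k\}$ for $a\ne k$. Define $h_s(x)$ by (5) when $f_s(x)=k$, and let $h_s(x)=k$ otherwise. Lemma 7 applies again. Lemma 6 gives binary learners for the two classes in $Y_k$, each with at most $W=\mathrm{poly}(n)$ mistakes.

A randomized learner for this second family works as follows. If one of the two binary learners outputs $+1$, it plays that class, which is correct. Otherwise it plays each label of $Y_k$ with probability $\eta=1/(2\lceil\sqrt T\rceil)$, and plays $k$ with the remaining probability. When such a guess from $Y_k$ is right, it updates the corresponding binary learner.

Rounds with label $k$ cost at most $2\eta T$ expected mistakes. Every other round in which both binary learners output $-1$ causes an update with probability $\eta$, so there are at most $2W/\eta$ such rounds in expectation. The total is $O(W\sqrt T)$.

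These two families, together with Lemmas 3 and 4, prove our second main result.

**Theorem 2.** *Suppose one-way functions secure against polynomial-size circuits exist, and fix a feedback scheme.*

*(a) Every family that has an efficient randomized learner with a polynomial mistake bound also has an efficient deterministic one if and only if some action is revealing.*

*(b) Every family that has an efficient sublinear randomized learner also has an efficient sublinear deterministic one if and only if every action in $[K]$ is revealing.*

*The "if" directions need no assumption. In each counterexample, every efficient deterministic learner errs in all $T$ rounds of some admissible sequence, for every polynomially bounded $T$ and all large $n$. For bandit feedback and every $K\ge3$, there is such a family that satisfies Assumption 1.*

Three classes is the smallest possible number, since bandit feedback reveals the label when $K=2$. Some hardness assumption is also needed. If NP had polynomial-size circuits, approximate counting (Stockmeyer, 1983) would let an efficient deterministic learner play a label supported by at least a $1/(2K)$ fraction of the consistent keys. It would then make $O(Kn)$ mistakes on either family.

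## 6. Conclusion

Under standard cryptographic assumptions, every efficient general conversion of online binary learners into a multiclass bandit learner must use randomness. For linear weak learners we determined, under LWE, nearly how much is needed. For finite feedback schemes that include the bandit bit, assuming one-way functions, revealing actions decide whether it can be removed.

Our hard sequences depend on the learner, so the results do not conflict with the good performance of deterministic methods on shuffled data. The linear construction uses a growing number of classes, and the three-class construction is not linear. We leave open whether three strongly separable linear classes already require random exploration.
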